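# Sharp Complexity of Heavy-Tailed Diffusion Annealed Langevin Monte Carlo for Generative Modelling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of diffusion annealed Langevin Monte Carlo (DALMC) with heavy-tailed noise depends on the target accuracy. For Student's $t$ noise and any data distribution with finite second moment, $\tilde{\mathcal O}(\varepsilon^{-3})$ steps give total variation error $\varepsilon$, with logarithmic dependence on the final noise level. The previous bound was $\mathcal O(\varepsilon^{-6})$. We then prove a matching lower bound, already in dimension one, for all monotone noise schedules and all step sizes below a constant multiple of the noise variance. With Gaussian noise, $\tilde{\mathcal O}(\varepsilon^{-2})$ steps suffice, so the two families of diffusion paths have different complexities. The cause is a ratchet effect: along a heavy-tailed path, Langevin dynamics pushes mass in a preferred direction, however slowly the noise is removed.

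## 1 Introduction

Score-based generative models learn the scores of noised versions of a data distribution $\pi$ and use them to turn noise into samples (Song and Ermon, 2019; Ho et al., 2020). The noise is usually Gaussian, but Student's $t$ noise has been proposed for data with extreme events (Pandey et al., 2024). The usual reverse diffusion is then unavailable. Annealed Langevin dynamics still applies, because it needs only the scores.

Cordero-Encinar, Akyildiz and Duncan (2025) analysed this sampler under the name DALMC. Following Guo et al. (2025), they bound its bias by the Wasserstein action of the path. For both Gaussian and Student's $t$ noise they obtain KL error $\varepsilon^2$, and hence total variation error $\varepsilon$, after
$$\mathcal O\big(d\,(M_2\vee d)^2L_{\max}^2\,\varepsilon^{-6}\big)$$
steps. Here $M_2$ is the second moment of $\pi$ and $L_{\max}$ bounds the Lipschitz constants of the scores.

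These upper bounds leave two questions open. Does the action describe the actual bias of the sampler? And does heavy-tailed noise come at no extra cost, as the two identical bounds suggest? We answer both.

**Contributions**

- We show that heavy-tailed DALMC reaches total variation error $\varepsilon$ in $\tilde{\mathcal O}(d^3(M_2\vee d)^{3/2}\varepsilon^{-3})$ steps, assuming a finite second moment and an $L^2$-accurate score (Corollary 3.3).
- We prove that $\tilde\Omega(\varepsilon^{-3})$ steps are necessary, and that the rate given by the action bound is optimal for heavy-tailed paths (Theorem 3.4). The schedule may have jumps, and the step sizes may vary irregularly. To our knowledge, this is the first matching lower bound for annealed Langevin sampling along a heavy-tailed diffusion path.
- For comparison, we adapt the upper bound to Gaussian noise and obtain $\tilde{\mathcal O}(\varepsilon^{-2})$ steps (Theorem 4.1). Thus the exponent is exactly $3$ for every tail index $2<\alpha<\infty$, and at most $2$ for $\alpha=\infty$.

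Section 2 gives the setting. Sections 3 and 4 treat heavy-tailed and Gaussian paths, and Section 5 discusses related work. Proofs are in the appendices.

**Notation.** For vectors and tensors, $\Vert\cdot\Vert$ is the Euclidean (Frobenius) norm. We write $a\lesssim b$ or $a=\mathcal O(b)$ for a bound up to a constant factor, and a tilde hides logarithms. Constants in the lower bound may depend on the noise law. The average of a $2\pi$-periodic function is $\langle f\rangle$.

## 2 Generative Modelling via Annealed Langevin Dynamics

### 2.1 Diffusion Paths

Let $X\sim\pi$ and $Z\sim\nu$ be independent vectors in $\mathbb R^d$. The base distribution is the law of $\varsigma Z$, for a scale $\varsigma>0$. We index the diffusion path by its noise level $\sigma\le\varsigma$:
$$\mu_\sigma=\mathrm{Law}\big(\sqrt\lambda\,X+\sigma Z\big),\qquad \lambda=1-\sigma^2/\varsigma^2 .\tag{1}$$
For finite $\varsigma$ this is the path of Cordero-Encinar et al. (2025). The case $\varsigma=\infty$ is the variance-exploding path.

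The target is $\mu_\delta$ for a small $\delta>0$. Some early stopping is needed in total variation, since $\pi$ may be singular.

### 2.2 The DALMC Algorithm

Given levels $\sigma_0\ge\dots\ge\sigma_{M-1}\ge\delta$, step sizes $h_n>0$ and estimates $\hat s_n$ of $s_n=\nabla\log\mu_{\sigma_n}$, the algorithm is
$$Y_{n+1}=Y_n+h_n\hat s_n(Y_n)+\sqrt{2h_n}\,\xi_n,\qquad 0\le n<M,\tag{2}$$
with independent standard Gaussian $\xi_n$. We measure the slowness of the schedule by the *annealing time*
$$N=\sum_n h_n/\sigma_n^2 .$$

### 2.3 Initial Assumptions

**A1.** The score estimates satisfy $\sum_n h_n\,\mathbb E_{\mu_{\sigma_n}}\Vert\hat s_n-s_n\Vert^2\le\varepsilon_{\rm score}^2$.

**A2.** The data satisfy $\mathbb E\Vert X\Vert^2\le M_2<\infty$.

**A3.** The noise is a Gaussian scale mixture, $Z=\sqrt S\,\xi$, with $S>0$ independent of $\xi$ and $\mathbb ES<\infty$. For some $\varrho\in(0,1]$, its density extends holomorphically and satisfies $|\nu(z+\zeta)|\le2\nu(z)$ for all $z\in\mathbb R^d$ and $\zeta\in\mathbb C^d$ with $\Vert\zeta\Vert\le\varrho$.

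Student's $t$ noise satisfies A3 for every tail index $\alpha>2$ (Appendix A). Gaussian noise does not, so under A3 the variable $S$ is not constant.

By Cauchy's estimates, A3 provides a constant $\Lambda\ge\sqrt d$ such that
$$\Vert\nabla^j\Delta^k\nu\Vert\le\Lambda^{j+2k}\nu\qquad\text{for } j+2k\le7.\tag{3}$$
For Student's $t$ noise one can take $\Lambda=C_\alpha d$.

## 3 Heavy-Tailed Diffusion Paths

### 3.1 Analysis of the Heavy-Tailed Diffusion Path

**The ratchet effect.** Let $d=1$, and consider data that locally have density proportional to $1+af$, where $f(y)=\cos y+\sin 2y$. Adding noise of level $\sigma$ turns this profile into
$$\omega_\sigma(y)=1+a\big(g(\sigma)\cos y+G(\sigma)\sin2y\big),\qquad g(\sigma)=\mathbb Ee^{-S\sigma^2/2},\quad G(\sigma)=g(2\sigma).$$
The two harmonics emerge at the relative rate
$$\beta=\frac{\mathrm d\log G}{\mathrm d\log g}=\frac{4v(2\sigma)}{v(\sigma)},\qquad v(\sigma)=\frac{\mathbb E[Se^{-S\sigma^2/2}]}{\mathbb E[e^{-S\sigma^2/2}]}.$$
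The derivative $v'(\sigma)$ is $-\sigma$ times a tilted variance of $S$. Hence $\beta=4$ for Gaussian noise, while $0<\beta<4$ under A3.

Informally, under infinitely slow annealing the probability flux $j$ is determined by $\partial_t\omega+j'=0$ and $\langle j/\omega\rangle=0$. For Gaussian noise, $j$ is a multiple of $\omega'$ and has mean zero. In general, the mean displacement of a particle is
$$\frac{a^3}{8}\int(4-\beta)\,gG\,\mathrm dg+\mathcal O(a^4).$$
The next result shows that no schedule removes this drift, and that discretisation adds to it.

**Proposition 3.1.** *Let $d=1$ and assume A3. There are $a\in(0,1/4]$, $\eta_0\in(0,1]$ and $L_0,c,C>0$, depending only on $\nu$, with the following property.*

*Run (2) for $K$ steps with drifts $\omega_{\sigma_n}'/\omega_{\sigma_n}$, non-increasing levels and $h_n\le\eta_0(1\vee\sigma_n^2)$. Suppose the last level is at most $1$ and is held for time at least $L_0$. Put*
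$$\Theta=\sum_nh_n,\qquad J=1+\sum_{\sigma_n\le1}h_n^3,$$
*and suppose that $\sum_{\sigma_n\le u}h_n^3\le2u^7J$ for all $u\ge1$. Then:*

1. *If $Y_0$ is uniform on a period, $\mathbb E[Y_K-Y_0]\ge cJ$.*
2. *For all $n$, $y$ and $u>0$, $\ \mathbb P\big(\max_{k\ge n}|Y_k-y|>CJ+u\mid Y_n=y\big)\le2e^{-cu^2/\Theta}$.*

The proof is in Appendix B.1.

### 3.2 Analysis of the Heavy-Tailed DALMC Algorithm

**Upper bound.** Let $\delta\le\varsigma/2$. We use the schedule $\lambda_t=\tanh^2t$, that is,
$$T=\operatorname{arccosh}(\varsigma/\delta),\qquad\sigma_n=\frac{\varsigma}{\cosh(nT/M)},\qquad h_n=\eta\sigma_n^2,\qquad Y_0\sim\mu_\varsigma .\tag{4}$$
Set $B^2=M_2/\varsigma^2+\mathbb E\Vert Z\Vert^2+d$.

**Theorem 3.2.** *Assume A1–A3, $M\ge T$ and $\eta\Lambda^2\le1$. Then DALMC with parameters (4) satisfies*
$$\mathrm{TV}\big(\mathrm{Law}(Y_M),\mu_\delta\big)\lesssim\frac{TB}{\sqrt{M\eta}}+TB\Lambda^3\eta+\Lambda^5\sqrt{M\eta^5}+\varepsilon_{\rm score},$$
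*with an absolute constant.*

The first term equals $TB/\sqrt N$ and is the action bound. The gain lies in the discretisation terms: we compare the chain with a reweighted path that each Euler step preserves up to an error of order $h_n^3$. See Appendix B.2.

**Corollary 3.3.** *For $\varepsilon\in(0,1)$, the choices $\eta=\varepsilon/(TB\Lambda^3)$ and $M=\lceil(TB\Lambda/\varepsilon)^3\rceil$ give error $\mathcal O(\varepsilon+\varepsilon_{\rm score})$. For Student's $t$ noise with $\varsigma=1$,*
$$M=\mathcal O_\alpha\!\left(\frac{d^3(M_2\vee d)^{3/2}\log^3(1/\delta)}{\varepsilon^3}\right).$$

Since $W_2(\mu_\delta,\pi)\lesssim\delta B$, moving the target close to $\pi$ costs only logarithmic factors. In the earlier bound, the available estimate of $L_{\max}$ for general data is of order $d^2/\delta^2$.

**Lower bound.** We consider the following class of samplers, with $\eta_0$ as in Proposition 3.1.

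**A4.** The law of $Y_0$, the non-increasing levels and the step sizes do not depend on $\pi$, and $h_n\le\eta_0\sigma_n^2$.

They may depend on $\nu$, $\varsigma$, $\delta$ and $\varepsilon$. The step restriction is of the usual stability type, since the score for a point mass has Lipschitz constant of order $\sigma^{-2}$.

**Theorem 3.4.** *Let $d=1$ and assume A3. There are $c,\varepsilon_0>0$, depending only on $\nu$, such that the following holds for $\varepsilon\le\varepsilon_0$, $0<\delta\le\varepsilon^{10}$ and $\varsigma\in[1,\infty]$.*

*Suppose that DALMC with exact scores satisfies A4, and that $\mathrm{TV}(\mathrm{Law}(Y_M),\mu_\delta)\le\varepsilon$ for every $\pi$ with $\mathbb EX^2\le1$ and a bounded Lipschitz score. Then*
$$N\ge\frac{c}{\varepsilon^{2}\log^{8}(1/\varepsilon)}\qquad\text{and}\qquad M\ge\frac{c}{\varepsilon^{3}\log^{13}(1/\varepsilon)}.$$

The first inequality holds however small the steps are, so the rate $N^{-1/2}$ of the action bound is optimal up to logarithms. The second matches Corollary 3.3. By Pinsker's inequality, both also apply to KL accuracy $\varepsilon^2$.

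The proof, in Appendix B.3, places the periodic profile at a suitable scale inside a flat envelope about $\sqrt\Theta$ periods wide. The ratchet shifts mass by order $J$ periods, and diffusion has no time to undo the shift. This forces $J\lesssim\varepsilon\sqrt\Theta$ up to logarithms, while Hölder's inequality gives roughly $\Theta^3\lesssim M^2J$. The hard distribution depends on $\varepsilon$ and on the schedule.

## 4 Gaussian Diffusion Paths

For Gaussian noise, the velocity induced by lowering $\sigma$ is a multiple of the score. Omitting it, as annealed Langevin dynamics does, amounts to a small change of temperature, which can be absorbed into the reweighted path.

**Theorem 4.1.** *Let $\nu=\mathcal N(0,I)$ and assume A2. Let $\varepsilon\le1/2$, $\delta\le\varsigma/2$ and $\varsigma^2\ge M_2/\varepsilon$. For a suitable $\eta\le\varepsilon$, DALMC with exact scores and parameters (4) has total variation error $\mathcal O(\varepsilon)$ after*
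$$M\lesssim\varepsilon^{-2}\big(d\log(\varsigma/(\delta\varepsilon))\big)^{C}$$
*steps, where $C$ is an absolute constant.*

See Appendix C for the proof. Taking $d=M_2=1$, $\varsigma=\varepsilon^{-1/2}$ and $\delta=\varepsilon^{10}$ in Theorems 3.4 and 4.1 separates the two kinds of noise on the same class of data and schedules.

## 5 Related Work

**Annealed Langevin sampling.** Early guarantees relied on dissipativity or a log-Sobolev inequality (Block et al., 2020; Lee et al., 2022). The action method of Guo et al. (2025) and Cordero-Encinar et al. (2025) avoids these assumptions and is the closest earlier work. Later analyses include Cattiaux et al. (2025), Habring and Zach (2026) and Nitanda et al. (2026). Nagler et al. (2026) obtain $\tilde{\mathcal O}(\varepsilon^{-2})$ steps for an underdamped variant along strongly log-concave paths.

**Lower bounds.** Chehab et al. (2024) prove lower bounds for geometric tempering. For Gaussian diffusion models, Li and Yan (2024) give an $\tilde{\mathcal O}(d/\varepsilon)$ upper bound, and Jiao et al. (2025) give a lower bound for Gaussian data. Perbost et al. (2026) separate diffusion models from Langevin samplers on Gaussian targets.

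**Ratchets and numerical analysis.** Transport by a slowly varying periodic potential is the reversible ratchet of Parrondo (1998), and two-harmonic profiles are standard in that literature (Reimann, 2002). The first-order correction to the Euler invariant density is classical (Talay and Tubaro, 1990; Abdulle et al., 2014). We view an Euler step as a gradient step followed by heat flow, as in Wibisono (2018). Our use of a log-Harnack inequality to accumulate local errors follows the shifted composition idea of Altschuler and Chewi (2024).

## 6 Conclusions

Within the class A4, the worst-case complexity of heavy-tailed DALMC has exponent exactly $3$ in $1/\varepsilon$. The action captures its true rate of bias, and Gaussian noise is polynomially faster.

Our lower bound concerns this algorithm, and does not cover other heavy-tailed samplers or schedules adapted to the data. The optimal dependence on dimension and a matching upper bound in KL divergence remain open.

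## A Background

**Regular functions.** Call $p>0$ *$\Lambda$-regular of order $K$* if $\Vert\nabla^j\Delta^kp\Vert\le\Lambda^{j+2k}p$ for $j+2k\le K$. This property is preserved by translation, by mixing and by adding a positive constant. By (3), $\mu_\sigma$ is $(\Lambda/\sigma)$-regular of order $7$.

Derivatives of $\log p$ are polynomials in the tensors $\nabla^ip/p$. Contracting two indices of one such tensor produces a Laplacian, and a contraction of two tensors has norm at most the product of their norms. Hence an expression formed by products and contractions from derivatives of $\log p$ of order at most $K$, with $n$ derivatives in total, is $\mathcal O(\Lambda^n)$. Conversely, such bounds on $\log p$ make $p$ an $\mathcal O(\Lambda)$-regular function.

**Student's $t$ noise.** Here $S=\alpha/\chi^2_\alpha$ and $\nu(z)\propto(\alpha+z\cdot z)^{-(\alpha+d)/2}$. Replacing $z$ by $z+\zeta$ multiplies $\alpha+z\cdot z$ by $1+\mathcal O(\Vert\zeta\Vert)$, which gives A3 with $\varrho\asymp1/(\alpha+d)$. Derivatives of $\log(\alpha+\Vert z\Vert^2)$ of order $k\ge1$, traced or not, are $\mathcal O(d^{\lfloor k/2\rfloor})$. This gives $\Lambda=C_\alpha d$.

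**Gaussian kernels.** Let $H_h=e^{h\Delta}$ be convolution with $\mathcal N(0,2hI)$. The variational formula for KL gives, for bounded $\log F$,
$$H_h(\log F)(w)\le\log H_hF(y)+\frac{\Vert w-y\Vert^2}{4h}.\tag{5}$$
Suppose two chains of the form (2) have the same initial law, and their drifts differ uniformly by at most $e_n$. By the chain rule and Pinsker's inequality, their path laws satisfy
$$\mathrm{TV}\le\Big(\sum_nh_ne_n^2\Big)^{1/2}.\tag{6}$$

## B Proofs of Section 3

### B.1 Proof of Proposition 3.1

We bound the mean displacement for complex amplitudes, and then compute its first non-zero Taylor coefficient. Write $t_n=h_0+\dots+h_{n-1}$.

Let $\omega_n=1+c_n\cos y+\tilde c_n\sin2y$ have complex coefficients of modulus at most $A_n$, and let $s_n=\omega_n'/\omega_n$. Define linear operators $\mathcal K_n$ and periodic functions $m_n$ by
$$\mathcal K_ne^{iky}=e^{iky+h_n(iks_n(y)-k^2)},\qquad m_K=0,\qquad m_n=h_ns_n+\mathcal K_nm_{n+1}.$$
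For real coefficients, $\mathcal K_n$ is the transition operator and $m_n(y)=\mathbb E[Y_K-Y_n\mid Y_n=y]$.

**Lemma B.1.** *There is $c_0>0$ with the following property. If $(1+h_n)^2A_n\le c_0$ for all $n$, and both coefficient sequences have total variation at most $1$, then $m_n$ is holomorphic in the coefficients and*
$$\Vert m_n'\Vert_\infty\lesssim1,\qquad\Vert m_n\Vert_\infty\lesssim1+\sum_jA_jh_j^3 .$$

*Proof.* Use the Banach algebra norm $\Vert u\Vert_*=\sum_k|\hat u_k|e^{|k|}$, and let $[u]$ be the same sum without $k=0$. For small $c_0$ we have $\Vert s_n\Vert_*\lesssim A_n$ and $\Vert s_n\Vert_*\le1/2$. Thus $\Vert e^{h(iks_n-k^2)}\Vert_*\le e^{-h/2}$ for $k\ne0$. This gives holomorphy and
$$[\mathcal K_nu]\le e^{-h_n/2}[u].$$
Since $h_nA_n\lesssim h_n\wedge1$, it follows that $[m_n]\lesssim1$. This proves the first bound.

Let $\chi_n$ be periodic with $1+\chi_n'=1/(\omega_n\langle1/\omega_n\rangle)$, so that $\chi_n''+s_n\chi_n'+s_n=0$. For small $c_0$, its first four derivatives have norm $\mathcal O(A_n)$. Taylor's formula in $h_n$ therefore gives
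$$[h_ns_n+\mathcal K_n\chi_n-\chi_n]\lesssim A_nh_n^2 .$$
Set $\omega_K=1$, $A_K=h_K=0$ and $v_j=\Vert\omega_j-\omega_{j-1}\Vert_*$. Iterating the contraction yields
$$x_n:=[m_{n+1}-\chi_n]\lesssim\sum_{j>n}e^{-(t_j-t_{n+1})/2}\,(A_jh_j^2+v_j).\tag{7}$$

Next, dropping the index $n$, Taylor's formula and integration by parts give
$$\langle\omega(\mathcal Ku-u)\rangle=\frac{h^2}{2}\langle\omega(s''+ss')u'\rangle+\mathcal O(Ah^3[u]).$$
For the remainder, take $u=e^{iky}$ with $k\neq0$. The third $h$-derivative of $\langle\omega\,\mathcal Ku\rangle$ is $\mathcal O(k^6)$ for all $h\ge0$ and all coefficients of modulus at most $c_0$. It vanishes when the coefficients do, so it is $\mathcal O(Ak^6)$ by the Schwarz lemma.

The $h^2$ term vanishes for $u=\chi$, because $s''+ss'$ and $\omega(s''+ss')=(\omega s')'$ both have mean zero. As $\langle\omega_ns_n\rangle=0$, we obtain
$$|\langle\omega_nm_n\rangle-\langle\omega_{n+1}m_{n+1}\rangle|\lesssim v_{n+1}+A_nh_n^2x_n+A_nh_n^3 .$$

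Insert (7) and sum over $n$. Use $2h_n^2h_j^2\le h_n^3h_j+h_nh_j^3$ and $A_n(h_n+h_n^2)\lesssim h_n\wedge1$. The exponential kernel in (7) has bounded sums against $h\wedge1$ in either index. Hence $|\langle\omega_nm_n\rangle|\lesssim1+\sum_jA_jh_j^3$. Together with $[m_n]\lesssim1$ and $\langle\omega_n\rangle=1$, this proves the second bound. ∎

Now let $g_n=g(\sigma_n)$ and $G_n=G(\sigma_n)$. Both sequences are non-decreasing and lie in $[0,1]$. Define
$$c_\nu=\frac38\int_1^\infty(4-\beta)\,gG\,|g'|\,\mathrm d\sigma>0 .$$

**Lemma B.2.** *Suppose that $h_n\le\bar h\le1$, and that the last level is at most $1$ and is held for time at least $L_0$. From a uniform start, $\mathbb E[Y_K-Y_0]=a^3\Gamma/4+\mathcal O(a^4)$ as $a\to0$, where*
$$\Gamma\ge c_\nu+\frac12\sum_ng_n^2G_nh_n^3-C\bar h\Big(1+\sum_nh_n^3\Big)-Ce^{-L_0/2}.$$

*Proof.* Put $\mathcal E=\bar h(1+\sum_nh_n^3)$. Unindexed quantities are taken at step $n$, and $\Delta x=x_{n+1}-x_n$.

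*Step 1: the Taylor coefficient.* With $f_n=g\cos y+G\sin2y$, the drift is $s=af_n'-a^2f_nf_n'+\mathcal O(a^3)$. Up to order $a^2$, the density $\rho$ of $Y_n$ modulo $2\pi$, relative to the uniform law, evolves by
$$\rho\mapsto H_h\big(\rho-h(\rho s)'+\tfrac12h^2(\rho s^2)''\big).$$
Therefore
$$\rho=1+a(r\cos y+R\sin2y)+a^2\big(-\tfrac12U\sin y+W\cos2y+\text{other modes}\big)+\mathcal O(a^3).$$
The four coefficients start at zero. With $p=g-r$ and $P=G-R$, they satisfy
$$\begin{aligned}r_{n+1}&=e^{-h}(r+hg),&U_{n+1}&=e^{-h}(U+h\mathsf A),&\mathsf A&=2Gp-gP+2hgG,\\R_{n+1}&=e^{-4h}(R+4hG),&W_{n+1}&=e^{-4h}(W+h\mathsf B),&\mathsf B&=hg^2-gp.\end{aligned}$$
The mean displacement is $\sum_nh\langle\rho s\rangle$, and $\langle s\rangle=0$. Its terms of order $a$ and $a^2$ vanish, whatever the step sizes. Its cubic coefficient is $\Gamma/4$, with
$$\Gamma=\sum_nh\,\big(gGp-g^2P+gU+4GW\big).\tag{8}$$

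*Step 2: the size of the coefficients.* Let $v_j=(g_j-g_{j-1})+(G_j-G_{j-1})$, with $g_{-1}=G_{-1}=0$. Define
$$q_n=\sum_{j<n}h_j^2e^{-(t_n-t_j)},\qquad Q_n=\sum_{j<n}h_j^2e^{-4(t_n-t_j)},\qquad\vartheta_n=\sum_{j\le n}\big(v_j+\bar hh_j^2\mathbf 1_{j<n}\big)e^{-(t_n-t_j)/2}.$$
Then $q,Q\lesssim\bar h$ and $\sum_nh_n^2\vartheta_n\lesssim\mathcal E$.

Let $\mathsf e$ denote any term of size $\mathcal O(v_{n+1}+\bar hh_n^2+h_n\vartheta_n)$. If $x_0=\mathcal O(v_0)$ and $x_{n+1}=e^{-kh}x_n+\mathsf e$ with $k\in\{1,4\}$, then $x_n=\mathcal O(\vartheta_n)$. The one-sided version also holds. Since
$$p_{n+1}=e^{-h}p+\tfrac12gh^2+\mathsf e,\qquad P_{n+1}=e^{-4h}P+8Gh^2+\mathsf e,$$
we get
$$p=\tfrac12gq+\mathcal O(\vartheta),\qquad P=8GQ+\mathcal O(\vartheta).\tag{9}$$
It follows that
$$U_{n+1}=e^{-h}U+gG(2h^2+hq-8hQ)+\mathsf e,\qquad W_{n+1}=e^{-4h}W+g^2(h^2-\tfrac12hq)+\mathsf e .$$
Also $(q-Q)_{n+1}=e^{-h}(q-Q)+3hQ+\mathsf e=e^{-4h}(q-Q)+3hq+\mathsf e$. Discarding the non-negative term $gGhq$ in the recursion for $U$ gives
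$$U\ge gG\big(2q-\tfrac83(q-Q)\big)-\mathcal O(\vartheta),\qquad W=g^2\big(Q-\tfrac16(q-Q)\big)+\mathcal O(\vartheta).\tag{10}$$
The same recursions show that $p,P,U,W$ are all $\mathcal O(\bar h+\vartheta)$.

*Step 3: splitting $\Gamma$.* Expand the exponentials in Step 1. Up to errors $\mathcal O(h^3(\bar h+\vartheta))$, which sum to $\mathcal O(\mathcal E)$,
$$\begin{aligned}hp&=\Delta r+\tfrac12h^2p+g(\tfrac12h^2-\tfrac13h^3),&hU&=-\Delta U+h\mathsf A+h^2(\tfrac12U-\mathsf A),\\hP&=\tfrac14\Delta R+2h^2P+G(2h^2-\tfrac{16}3h^3),&4hW&=-\Delta W+h\mathsf B+h^2(8W-4\mathsf B).\end{aligned}$$
Substitute the right column into (8), and then the left column. The terms $h^2g^2G$ cancel, and $\Gamma=\Gamma_1+\Gamma_2+\mathcal O(\mathcal E)$ with
$$\Gamma_1=\sum_n\big(2gG\,\Delta r-\tfrac12g^2\Delta R-g\,\Delta U-G\,\Delta W\big),$$
$$\Gamma_2=\sum_nh^2\big(4hg^2G+3gGp-3g^2P+\tfrac12gU+8GW\big).$$

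*Step 4: the annealing term.* Regard $g,G$ as step functions of time. At the times $t_n$, the sequences $r,R,U,W$ are within $\mathcal O(\bar h)$ of the solution, started from zero, of
$$\dot r=p,\qquad\dot R=4P,\qquad\dot U=-U+2Gp-gP,\qquad\dot W=-4W-gp .$$
Indeed, they are Riemann sums for the corresponding exponential convolutions. The coefficients in $\Gamma_1$ have bounded variation, so summation by parts gives $\Gamma_1=I+\mathcal O(\bar h)$, where
$$I=\int2gG\,\mathrm dr-\tfrac12g^2\,\mathrm dR-g\,\mathrm dU-G\,\mathrm dW .$$

The functional $I$ is continuous under bounded pointwise convergence of $(g,G)$. We may therefore assume that $(g,G)$ starts at $(0,0)$ and moves monotonically, in a Lipschitz way, along the curve $\sigma\mapsto(g(\sigma),G(\sigma))$. After the final holding period, $p,P,U,W$ are $\mathcal O(e^{-L_0/2})$. Integrating by parts,
$$I=\int\big(2gG+2Gp-gP+U\big)\,\mathrm dg+\int\big(-\tfrac12g^2+2gp+W\big)\,\mathrm dG+\mathcal O(e^{-L_0/2}).$$

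Extend $g$ and $G$ by zero to negative times. Then
$$p(t)=\int_0^\infty e^{-u}\big(g(t)-g(t-u)\big)\,\mathrm du .$$
Define $\bar P$ by the same formula with $G$ in place of $g$. We have $0\le P\le\bar P\le G$.

Since $\beta\le4$, we have $G(s)/G(t)\ge(g(s)/g(t))^4$ for $s\le t$. Using $1-x^4\le4(1-x)$, this gives
$$\bar P\le4zG,\qquad z=\min(p/g,1/4).$$
Moreover,
$$U(t)\ge-g(t)\int_0^te^{-(t-s)}P(s)\,\mathrm ds=-\tfrac13g(\bar P-P),$$
so $gP-U\le g\bar P$. Similarly, $p(s)\le e^{t-s}p(t)$ gives $W\ge-gp/3$.

As $\mathrm dG=\beta(G/g)\,\mathrm dg$, the total integrand against $gG\,\mathrm dg$ is at least
$$\tfrac12(4-\beta)-2z+\tfrac53\beta z\ \ge\ \tfrac12(1-z)(4-\beta)\ \ge\ \tfrac38(4-\beta).$$
Hence $\Gamma_1\ge c_\nu-\mathcal O(\bar h+e^{-L_0/2})$.

*Step 5: the discretisation term.* Let $\kappa_n=g_n^2G_n$. By (9) and (10),
$$\Gamma_2\ge\sum_n\kappa_nh_n^2\big(4h_n-\tfrac16q_n-\tfrac{40}3Q_n\big)-\mathcal O(\mathcal E).$$
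For $k\in\{1,4\}$, the inequality $2h_nh_j\le h_n^2+h_j^2$ gives
$$\sum_{j<n}\kappa_nh_n^2h_j^2e^{-k(t_n-t_j)}\le\frac1k\sum_n\kappa_nh_n^3+\mathcal O(\mathcal E).$$
Here replacing $\kappa_n$ by $\kappa_j$ costs $\mathcal O(\bar h^2)$, because $\kappa$ has total variation at most $1$. Since $4-\frac16-\frac{10}3=\frac12$, the lemma follows. ∎

*Proof of Proposition 3.1.* Shifting the contour in $g(\sigma)=\int e^{i\sigma z}\nu(z)\,\mathrm dz$ gives $G(\sigma)\le g(\sigma)\le2e^{-\varrho\sigma}$.

Fix $\sigma_*\ge1$. Let $D(a,\zeta)=\langle m_0\rangle$ when the amplitude is $a$ at levels $\sigma_n\le\sigma_*$ and $a\zeta$ at higher levels. For $|\zeta|\le e^{\varrho\sigma_*/2}$ and $|a|\le a_0$, with $a_0$ depending only on $\nu$, Lemma B.1 applies with $A_n=2a_0e^{-\varrho\sigma_n/2}$. The growth assumption gives $\sum_nA_nh_n^3\lesssim J$. Thus $|D|\lesssim J$ on this polydisc, uniformly in $\sigma_*$.

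Let $D_3(\zeta)$ be the coefficient of $a^3$. Cauchy's estimates give, for $|a|\le a_0/2$,
$$|D(a,1)-a^3D_3(1)|\lesssim|a|^4J,\qquad|D_3(1)-D_3(0)|\lesssim e^{-\varrho\sigma_*/2}J .$$
When $\zeta=0$, the steps above $\sigma_*$ have no drift and preserve the uniform law. Lemma B.2, with $\bar h=\eta_0\sigma_*^2$, then gives
$$4D_3(0)\ge c_1J-C\eta_0\sigma_*^9J-Ce^{-L_0/2},\qquad c_1=\min\big(c_\nu,\tfrac12g(1)^2G(1)\big).$$
Choose $\sigma_*$ and $L_0$ large, then $\eta_0$ small, then $a>0$ small. This proves part 1.

For part 2, $Y_k+m_k(Y_k)$ is a martingale. By Lemma B.1, its increments are $\mathcal O(\sqrt{h_k})$-Lipschitz functions of $\xi_k$, and $\Vert m_k\Vert_\infty\lesssim J$. Gaussian concentration and Doob's inequality give the claim. ∎

### B.2 Proof of Theorem 3.2 and Corollary 3.3

The only properties of the noise used here are (3) and its second moment. The function $\varphi^\circ$ in the next lemma is needed only in Appendix C.

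**Lemma B.3.** *Let $p=e^U$ be a probability density that is $\Lambda$-regular of order $7$, and let $h\Lambda^2\le1$. Let $|\varphi^\circ|\le1$ and $\Vert\nabla^j\Delta^k\varphi^\circ\Vert\lesssim\kappa\Lambda^{j+2k}$ for $1\le j+2k\le5$, where $\kappa\le1$. Set*
$$\varphi=-h\big(\tfrac12\Delta U+\tfrac34\Vert\nabla U\Vert^2\big)+\varphi^\circ,\qquad\rho\propto pe^\varphi,\qquad\bar\rho=H_h\rho .$$
*Then $|\log(\rho/p)|+|\log(\bar\rho/p)|\lesssim h\Lambda^2+\Vert\varphi^\circ\Vert_\infty$. Moreover, there is a map $\Phi$ pushing $\rho$ to $\bar\rho$ such that, for all $w$,*
$$\big\Vert\Phi(w)+h\nabla U(\Phi(w))-w+h\nabla\varphi^\circ(w)\big\Vert\lesssim h^3\Lambda^5+\kappa h^2\Lambda^3 .$$

*Proof.* By Appendix A, $\rho$ and all the densities $H_t\rho$ are $\mathcal O(\Lambda)$-regular of order $5$. The function $u_t=\log H_t\rho$ solves $\partial_tu=\Delta u+\Vert\nabla u\Vert^2=\mathcal O(\Lambda^2)$. This gives the first claim.

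Let $\dot x_t=-\nabla u_t(x_t)$ with $x_0=w$, and put $\Phi(w)=x_h$. This flow pushes $\rho$ to $\bar\rho$. Its acceleration is $-\nabla(\Delta u+\frac12\Vert\nabla u\Vert^2)$, and its third derivative is $\mathcal O(\Lambda^5)$. Taylor's formula at $w$ gives
$$\Phi-w=-h\nabla u_0-\tfrac{h^2}2\nabla\big(\Delta u_0+\tfrac12\Vert\nabla u_0\Vert^2\big)+\mathcal O(h^3\Lambda^5),$$
$$h\nabla U(\Phi)=h\nabla U-h^2\nabla^2U\,\nabla u_0+\mathcal O(h^3\Lambda^5).$$
Here $\nabla u_0=\nabla U+\nabla\varphi$. Replacing $u_0$ by $U$ in the $h^2$ terms costs $\mathcal O(h^2\Lambda^3(h\Lambda^2+\kappa))$. The sum of the two lines is then
$$-h\nabla\varphi-h^2\nabla\big(\tfrac12\Delta U+\tfrac34\Vert\nabla U\Vert^2\big)=-h\nabla\varphi^\circ,$$
up to the stated error. ∎

*Proof of Theorem 3.2.* Let $\sigma_t=\varsigma/\cosh t$ and $X_t=\tanh(t)X+\sigma_tZ$, and write $\mu_t$ for the density of $X_t$. Put $\tau=T/M$. A subscript $n$ refers to time $n\tau$.

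Apply Lemma B.3 to $\mu_t$, with step $\eta\sigma_t^2$, regularity constant $\Lambda/\sigma_t$ and $\varphi^\circ=0$. This defines $\varphi_t,\rho_t,\bar\rho_t,\Phi_t$. Let
$$w_t=e^{\varphi_t(X_t)}/\mathbb Ee^{\varphi_t(X_t)},$$
which is bounded above and below by absolute constants.

*Step 1: variation of the weights.* The velocity $V_t=(\sigma_t^2/\varsigma^2)X-\sigma_t\tanh(t)Z$ has $L^2$ norm $\mathcal O(\sigma_tB)$. We have $\partial_t\mu_t=-\nabla\cdot j_t$, with
$$j_t(y)=\int\Big(\frac{\sigma_t^2}{\varsigma^2}x-\tanh(t)\big(y-\tanh(t)x\big)\Big)\,\sigma_t^{-d}\,\nu\Big(\frac{y-\tanh(t)x}{\sigma_t}\Big)\,\pi(\mathrm dx).$$
Let $\mathsf D$ be the identity, $\nabla$ or $\Delta$, and let $k$ be its order. By (3),
$$\Vert\mathsf D\,\partial_t\mu_t(y)\Vert\lesssim\Big(\frac\Lambda{\sigma_t}\Big)^k\Big(\frac\Lambda{\sigma_t}\mathbb E\big[\Vert V_t\Vert\mid X_t=y\big]+d\Big)\mu_t(y).$$
Now $\varphi_t=-\eta\sigma_t^2\big(\Delta\mu_t/(2\mu_t)+\Vert\nabla\mu_t\Vert^2/(4\mu_t^2)\big)$, and $d\le\Lambda B$. It follows that $\mathbb E|\frac{\mathrm d}{\mathrm dt}\varphi_t(X_t)|\lesssim\eta\Lambda^3B$. Hence
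$$\mathbb E|w_{n+1}-w_n|\lesssim\tau\eta\Lambda^3B .\tag{11}$$
Also $h_n-h_{n+1}\lesssim\tau h_n$. The heat equation therefore shows that $\bar\rho_{n+1}$ and $H_{h_n}\rho_{n+1}$ are within $\mathcal O(\tau\eta\Lambda^2)$ in total variation.

*Step 2: one step of the chain.* Fix a Borel set $A$ and $\theta>0$. Define
$$\psi_n(y)=\log\mathbb E\big[e^{\theta\mathbf 1_A(Y_M)}\mid Y_n=y\big]\in[0,\theta],\qquad\Psi_n=H_{h_n}\psi_{n+1},\qquad D_n=X_{n+1}-X_n .$$
By Step 1,
$$\bar\rho_{n+1}(\psi_{n+1})\le\mathbb E\big[w_n\Psi_n(X_n+D_n)\big]+C\theta\tau\eta\Lambda^3B .\tag{12}$$
By (5), for all $w$ and $y$,
$$\Psi_n(w)\le\psi_n(y)+\frac{\Vert w-y-h_n\hat s_n(y)\Vert^2}{4h_n}.\tag{13}$$
Take $w=X_n+D_n$ and $y=\Phi_n(X_n)$. Under the weight $w_n$, the variable $y$ has law $\bar\rho_n\lesssim\mu_n$. Lemma B.3 and $\mathbb E\Vert D_n\Vert^2\lesssim\tau^2\sigma_n^2B^2$ give
$$\bar\rho_{n+1}(\psi_{n+1})-\bar\rho_n(\psi_n)\lesssim\frac{\tau^2B^2}\eta+\eta^5\Lambda^{10}+h_n\mathbb E_{\mu_n}\Vert\hat s_n-s_n\Vert^2+\theta\tau\eta\Lambda^3B .$$

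*Step 3: summation.* Sum over $n$, and replace $\bar\rho$ by $\mu$ at both ends at a cost of $\mathcal O(\theta\eta\Lambda^2)$. At the final time, $\psi_M=\theta\mathbf 1_A$. At the initial time, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\psi_0(Y_0)\le\theta\,\mathbb P(Y_M\in A)+\theta^2/8 .$$
Thus
$$\mathbb P(X_M\in A)-\mathbb P(Y_M\in A)\lesssim\theta+\frac1\theta\Big(\frac{T^2B^2}{M\eta}+M\eta^5\Lambda^{10}+\varepsilon_{\rm score}^2\Big)+T\eta\Lambda^3B .$$
Optimising over $\theta$ and $A$ proves the theorem. Corollary 3.3 follows by substitution. ∎

### B.3 Proof of Theorem 3.4

Since $M\ge N$, we may assume $N\le\varepsilon^{-3}$. Put $L=(20/\varrho)\log(1/\varepsilon)$. Throughout, $\varepsilon$ is small enough in terms of $\nu$.

*Step 1: choosing the scale.* Let $\mathcal H(b)=\sum_{\sigma_n\le b}h_n^3$, so that $\mathcal H(b)\le Nb^6$. Choose $b\ge\varepsilon^{10}$ to maximise $(b^6+\mathcal H(b))/b^7$. This function is upper semicontinuous and lies between $1/b$ and $(1+N)/b$. Hence a maximiser exists, and $\delta\le b\le\varepsilon^6$.

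From now on, measure space in units of $b$ and time in units of $b^2$. In these units, $\delta\le1$, $\varsigma\ge\varepsilon^{-6}$, and data with second moment up to $\varepsilon^{-12}$ are allowed. Maximality gives
$$\sum_{\sigma_n\le u}h_n^3\le u^7\Big(1+\sum_{\sigma_n\le1}h_n^3\Big),\qquad u\ge1 .$$

Append $\lceil L\varepsilon^{-3}\rceil$ steps of size $\varepsilon^3$ at level $\delta$. Call the steps with $\sigma_n>L$ the *coarse phase*, and the rest, including the appended steps, the *fine phase*.

The fine phase satisfies the hypotheses of Proposition 3.1. Let $\Theta$ and $J$ be its parameters. Then $J\le N+2$. The definition of $N$ and Hölder's inequality give
$$\Theta\le L^2N+2L,\qquad\Theta\le M^{2/3}(L^7J)^{1/3}+2L .\tag{14}$$

*Step 2: the data.* Set $\ell=L^3(\sqrt\Theta+J)\le\varepsilon^{-4}$. With $a$ from Proposition 3.1 and $\theta\in[0,2\pi)$, define
$$w(x)=\frac1{1+e^{-2L}\cosh(Lx/\ell)},\qquad\pi^{a,\theta}(x)\propto w(x)\big(1+af(x-\theta)\big),\qquad\pi^0\propto w .$$
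The envelope has the following properties:

- $\mathcal Z=\int w\asymp\ell$, and $|w'|+|w''|\lesssim w$.
- $|1-w|+|w'|\lesssim e^{-L}$ on $[-\ell,\ell]$.
- $w$ is holomorphic with $|w(x+iy)|\le2w(x)$ for $|y|\le\ell/L$.

These distributions have second moment $\mathcal O(\ell^2)$ and bounded Lipschitz scores, so the accuracy hypothesis applies to them. In the fine phase, the scores of their noised versions are bounded and Lipschitz with constants $\mathcal O(1)$.

The Langevin diffusion at level $\delta$ preserves the target. By Girsanov's theorem, the appended steps differ from it by $\mathcal O(\sqrt{L\varepsilon^3})$ in total variation. The extended algorithm therefore has error at most $2\varepsilon$ on these distributions.

*Step 3: the coarse phase does not see the pattern.* Let $\sigma>L$, and let $\nu_\sigma$ be the density of $\sigma Z$. For $k\in\{\pm1,\pm2\}$, consider
$$\int w(x)e^{ikx}\nu_\sigma(y-\sqrt\lambda x)\,\mathrm dx .$$
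Shift the contour by $i\,\mathrm{sign}(k)\varrho L/2$. By A3, the integral is at most $4e^{-\varrho L/2}=4\varepsilon^{10}$ times its value at $k=0$. The same bound holds if $y$ is moved by a complex number of modulus at most $\varrho\sigma/2$.

Cauchy's estimates now show that the noised scores for $\pi^{a,\theta}$ and $\pi^0$ differ uniformly by $\mathcal O(\varepsilon^{10}/\sigma)$. By (6), the laws at the end of the coarse phase differ by $\mathcal O(\varepsilon^{10}\sqrt N)\le\varepsilon$.

Let $F$ be the distribution function of that law for $\pi^0$. We need no further information about $F$.

*Step 4: the fine phase is locally periodic.* For $\sigma\le L$, we have $1-\lambda\le L^2/\ell^3$. Up to normalisation, the noised density is
$$\mathbb E\big[w(x)(1+af(x-\theta))\big],\qquad x=(y-\sigma Z)/\sqrt\lambda .$$
Chebyshev's inequality gives $\mathbb P(\sigma|Z|>\ell/4)\lesssim L^2/\ell^2$. On $|y|\le\ell/2$, this density and its derivative therefore differ from those of $\omega_\sigma(y-\theta)\ge1/2$ by $\mathcal O(L^2/\ell^2)$. The scores differ by the same order.

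Replace the drift on $[-\ell/2,\ell/2]$ by the periodic drift. By (6), this changes the path law by
$$\mathcal O(L^2\sqrt\Theta/\ell^2)=\mathcal O\big(1/(L\ell)\big).$$

We compare this modified chain with the fully periodic chain. By Proposition 3.1(2), the periodic chain, started at any time and position, moves less than $\ell/16$ except with probability $\mathcal O(e^{-cL^6})$. With the same probability bound, no single step of the modified chain has length $\ell/16$ or more, since its drift increment is $\mathcal O(L^2)$.

Outside these exceptional events, there are two cases:

- From a start in $[-\ell/4,\ell/4]$, the two chains coincide under the same noise.
- From a start above $\ell/4$, both end above $\ell/8$. For the modified chain, apply the Markov property at its first entrance into $(-\infty,\ell/4]$. Starts below $-\ell/4$ are symmetric.

Their final distribution functions thus agree up to $\mathcal O(\varepsilon)$ on $[-\ell/8,\ell/8]$. This step also holds for amplitude $0$, where the periodic chain is a Gaussian random walk.

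*Step 5: eliminating the unknown law.* Draw $\theta$ uniformly. The displacement $\Delta_a$ of the periodic chain is then independent of its starting point, and has the law obtained from a uniform start. Hence $\mathbb E\Delta_a\ge cJ$, while $\mathbb E\Delta_0=0$.

A contour shift shows that the normalising constants of $\pi^{a,\theta}$ are $\mathcal Z(1+\mathcal O(e^{-L}))$. The average of the targets over $\theta$ is therefore within $\varepsilon$ of the target for $\pi^0$. Let $F_*$ be the distribution function of the latter, and put $e_*=\varepsilon+1/(L\ell)$.

Steps 2–4 give, for $|x|\le\ell/8$,
$$\mathbb EF(x-\Delta_a)=F_*(x)+\mathcal O(e_*),\qquad\mathbb EF(x-\Delta_0)=F_*(x)+\mathcal O(e_*).$$
Take $\Delta_a$ and $\Delta_0$ independent, and evaluate $\mathbb EF(-\Delta_a-\Delta_0)$ using each identity in turn. Both displacements lie in $[-\ell/8,\ell/8]$ with probability $1-\mathcal O(\varepsilon)$, so
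$$\mathbb EF_*(-\Delta_0)=\mathbb EF_*(-\Delta_a)+\mathcal O(e_*).$$
By Step 4, $F_*(x)=F_*(0)+x/\mathcal Z+\mathcal O(L^2/\ell^2)$ on that interval. Using the Gaussian tails of the displacements once more, we conclude that
$$cJ\le\mathbb E\Delta_a\lesssim\ell e_*=\varepsilon L^3(\sqrt\Theta+J)+1/L .$$
Since $J\ge1$, for small $\varepsilon$ this gives $J^2\lesssim\varepsilon^2L^6\Theta$.

The first bound in (14) now yields $N\gtrsim\varepsilon^{-2}L^{-8}$. The second yields $M^2\gtrsim J^5\varepsilon^{-6}L^{-25}$, which completes the proof. ∎

## C Proofs of Section 4

*Proof of Theorem 4.1.* Write $\mathsf P$ for any quantity bounded by a constant times a fixed power of $d\log(\varsigma/(\delta\varepsilon))$.

*Step 1: reduction to regular noise.* Let $\gamma$ be the standard Gaussian density, and let $\mathsf t$ be the Student density with three degrees of freedom. Put
$$\nu^\zeta=(1-\zeta)\gamma+\zeta\,\mathsf t,\qquad\zeta=\big(\delta\varepsilon/(\varsigma d)\big)^{C_1},$$
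for a large absolute constant $C_1$.

We have $\Vert\nabla^j\Delta^k\gamma\Vert\lesssim(\Vert z\Vert+\sqrt d)^{j+2k}\gamma$. For $j+2k\le7$, this is at most $\zeta\,\mathsf t$ outside a ball of radius $\mathsf P$. Thus $\nu^\zeta$ satisfies (3) with $\Lambda=\mathsf P$. By convexity,
$$\mathcal I:=\mathbb E_{\nu^\zeta}\Vert Z+\nabla\log\nu^\zeta(Z)\Vert^2\le\zeta\,\mathbb E_{\mathsf t}\Vert Z+\nabla\log\mathsf t(Z)\Vert^2\lesssim\zeta d^2\le\varepsilon .$$

Let $\mu_t$ and $s_n$ now refer to the path with noise $\nu^\zeta$. Its marginals are within $\zeta$ of the Gaussian ones. We regard the Gaussian score as an estimate $\hat s_n$ of $s_n$.

The Gaussian likelihood decreases with $\Vert y-\sqrt\lambda X\Vert$, so
$$\Vert\hat s_n(y)\Vert^2\le\sigma_n^{-4}\,\mathbb E\Vert y-\sqrt\lambda X\Vert^2 .$$
The same convexity argument then gives A1 with $\varepsilon_{\rm score}^2\lesssim\zeta M(M_2/\delta^2+d^2)$.

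*Step 2: tempering the reference path.* Keep the notation of Appendix B.2, and set
$$\kappa=\frac\tau\eta,\qquad\kappa_t=\frac{\sigma_t-\sigma_{t+\tau}}{\eta\sigma_t},\qquad\varphi^\circ_t=-\kappa_t\log(\sigma_t^d\mu_t+\vartheta).$$
Both $|\kappa_t|$ and $|\dot\kappa_t|$ are at most $\kappa$.

To choose $\vartheta>0$, let $b_t=\vartheta/(\sigma_t^d\mu_t+\vartheta)$. For every $R>0$,
$$\mathbb Eb_t(X_t)\le\mathbb E\Vert X_t\Vert^2/R^2+\vartheta(2R/\delta)^d .$$
We can therefore arrange that $\mathbb Eb_t(X_t)\le\varepsilon/\Lambda^2$ for all $t\le T$, with $\log(1/\vartheta)=\mathsf P$. Then $|\varphi^\circ_t|\le\mathsf P\kappa$, and Lemma B.3 applies once $\mathsf P\kappa\le1$. The proof of (11) now gives
$$\mathbb E|w_{n+1}-w_n|\le\mathsf P\tau(\eta+\kappa).$$

*Step 3: cancellation.* In (12), replace $D_n$ by $\bar D_n=\mathbb E[D_n\mid X_n]$. The weight $w_n$ is a function of $X_n$, and $\nabla^2\Psi_n$ has operator norm $\mathcal O(\theta/h_n)$. By Taylor's formula, the total cost of these replacements is $\mathcal O(\theta\kappa TB^2)$.

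The identity $\sigma_ns_n(X_n)=\mathbb E[\nabla\log\nu^\zeta(Z)\mid X_n]$ gives
$$\bar D_n=h_n\kappa_ns_n(X_n)+E_n,\qquad\mathbb E\Vert E_n\Vert^2\lesssim\tau^2\sigma_n^2\big(M_2/\varsigma^2+\mathcal I\big)\lesssim\tau^2\sigma_n^2\varepsilon .$$
On the other hand, $\nabla\varphi_n^\circ=-\kappa_n(1-b_n)s_n$. The leading terms cancel, and
$$\mathbb E\Vert\bar D_n+h_n\nabla\varphi_n^\circ(X_n)\Vert^2\lesssim\tau^2\sigma_n^2\varepsilon .$$

Apply (13) with $w=X_n+\bar D_n$ and $y=\Phi_n(X_n)$, and sum as before. This yields
$$\mathrm{TV}\lesssim\mathsf P\Big(\eta+\kappa+\sqrt{\kappa\varepsilon}+\frac{\eta^2+\eta\kappa}{\sqrt\kappa}\Big)+\varepsilon_{\rm score}+\zeta .$$
Take $\eta\asymp\kappa\asymp\varepsilon/\mathsf P$ for a sufficiently large polynomial factor $\mathsf P$. Then $M=T/(\eta\kappa)\le\mathsf P\varepsilon^{-2}$.

The constant $C_1$ affects only the constant factors in $\mathsf P$, not the powers. It can therefore be fixed so that $\varepsilon_{\rm score}+\zeta\lesssim\varepsilon$. ∎
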